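# Greedy confidence bounds for the false discovery proportion: accuracy limits and a nearly optimal forest construction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how accurate a post hoc bound on false discoveries can be when its curves are computed greedily, as Durand (2025) does for forests. Such bounds are submodular. We measure their accuracy in independent two-group models where the data leave a fixed amount of uncertainty about each hypothesis. We bound from below the total error of any valid submodular bound on any list of sets. We then introduce a bound built on a forest whose regions can be subtracted as well as added. It is valid for independent null $p$-values, and on a dyadic forest a whole curve costs $O(m\log m)$. For every valid submodular bound, one ordering of the $m$ hypotheses gives a dyadic forest that matches its mean error on all $2^m$ sets, up to a polylogarithmic factor and the bias of Storey's estimator. Ordinary forest bounds, even data-dependent ones, do not have this property.

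## 1 Introduction

In exploratory multiple testing, the user often chooses a set $S$ of hypotheses after looking at the data. Post hoc bounds (Genovese and Wasserman, 2006; Goeman and Solari, 2011) make this legitimate. If $V(S)$ is the number of true null hypotheses in $S$, a post hoc bound $\widehat V$ satisfies

$$\mathbb P\big(\forall S\subseteq\{1,\dots,m\},\ V(S)\le \widehat V(S)\big)\ge 1-\alpha. \tag{1}$$

Then $\widehat V(S)/|S|$ bounds the False Discovery Proportion (FDP) of every non-empty $S$.

Blanchard et al. (2020) obtain such bounds by interpolation from a family of reference regions. Interpolation is NP-hard in general, but easy when the regions form a forest (Durand et al., 2020). For forests, Durand (2025) computes the whole curve $\widehat V(S_1),\dots,\widehat V(S_m)$ along any path of growing sets, by examining each hypothesis once.

The regions that matter in applications often do not form a forest. A table of tests has rows and columns, a gene belongs to several pathways, and a cluster of voxels can be anywhere. This raises two questions. Can the fast algorithm be used with richer families that are more accurate? And if not, what does it cost statistically?

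The algorithm is a greedy rule. By classical matroid theory, this rule is exact on all paths if and only if the bound is submodular. This class is large. It contains every bound from a nested or forest-structured family, even with data-dependent regions. Examples are closed testing with Simes tests (Goeman et al., 2019) and the interpolated bounds of Katsevich and Ramdas (2020), Blain et al. (2022) and Meah et al. (2024).

The main contribution of this paper is a description of the accuracy attainable in the whole class. Accuracy is the mean absolute error in an independent two-group model. All comparisons depend on a parameter $\delta>0$ of this model, which measures the uncertainty left by the data.

1. **A lower bound** (Theorem 4.1). The total error of a valid submodular bound on sets $T_1,\dots,T_J$ is at least $\delta^2\Phi/48$. Here $\Phi$ measures how finely the sets cut each other.
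2. **A matching construction** (Theorems 4.2 and 4.3). We introduce *two-way forest bounds*, whose curves are as cheap as those of Durand (2025). Given any valid submodular bound, a single deterministic two-way forest matches its error on every set, up to a factor of order $\delta^{-2}(\log m)^4\sqrt{\log(m/\alpha)}$ and an additive bias. The bias vanishes when null $p$-values are uniform and non-null ones are at most $1/2$.
3. **Consequences** (Section 5). For fixed $\delta$, no valid submodular bound has vanishing relative error on all rows and columns of a square table. In a $d$-dimensional image, its average error on cubes of side $w$ is at least of order $w^{d-1}$. Finally, on some sets every ordinary forest bound is worse than a two-way forest by a power of $m$.

Earlier optimality results are of a different kind. Goeman et al. (2021) characterize admissibility, and Meah et al. (2024) study consistency on sets selected by false discovery rate procedures. Périer et al. (2026) and Tran et al. (2026) study what can be deduced from given local bounds: the former sharpen the forest bound, and the latter extend exact interpolation to totally unimodular families. We know of no earlier lower bound for all submodular bounds, or for all data-dependent forests.

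Our proofs borrow two tools. One is an argument of Razborov (1992), devised to show that submodular complexity measures cannot give strong lower bounds on formula size. It uses sets together with their complements, and our key step (Lemma 7.2) removes this need. The other is the approximation of all cuts of a graph by one tree (Räcke, 2002; Räcke and Shah, 2014). The duality argument that links them is in the spirit of spanning trees with low crossing number (Chazelle and Welzl, 1989).

Section 2 sets the notation and Section 3 presents the new bound and its algorithm. Section 4 contains the main results and Section 5 applies them. We conclude in Section 6 and give the proofs in Section 7.

## 2 Notation and greedy methodology

### 2.1 Multiple testing notation

We observe data $X$ and test $m\ge2$ hypotheses with $p$-values $p_1,\dots,p_m$. Let $[m]=\{1,\dots,m\}$, let $\mathcal H_0\subseteq[m]$ index the true nulls, and let $V(S)=|S\cap\mathcal H_0|$. For $x\in\mathbb R^m$ we write $x(S)=\sum_{i\in S}x_i$. Throughout, $\alpha\in(0,1/2]$, and $C$ is a universal constant that may change between occurrences.

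A *bound* $\widehat V$ assigns to each $S$ a non-negative integrable function of $X$, with $\widehat V(\varnothing)=0$. It *covers* if $V(S)\le\widehat V(S)$ for all $S$. It is *valid* if (1) holds. We measure accuracy in the following version of the model of Efron et al. (2001).

**Definition 2.1 (Two-group model).** The pairs $(\theta_i,X_i)$, $i\in[m]$, are independent, with $\theta_i\in\{0,1\}$, $X=(X_i)_i$, $p_i=p_i(X_i)$ and $\mathcal H_0=\{i:\theta_i=1\}$. Let $\ell_i=\mathbb P(\theta_i=1\mid X)$. The *ambiguity* of the model and the *error* of a bound on a fixed set $S$ are

$$\delta=\min_i 2\,\mathbb E[\ell_i(1-\ell_i)]\le\tfrac12,\qquad \operatorname{err}(\widehat V,S)=\mathbb E\big|\widehat V(S)-V(S)\big|.$$

We always assume $\delta>0$.

**Example 2.1.** Let $\mathbb P(\theta_i=1)=1/2$. Let $X_i=p_i$ be uniform on $[0,1]$ if $\theta_i=1$, and on $[0,1/2]$ otherwise. Then $\delta=1/3$. A one-sided Gaussian mixture with fixed effect size and fixed null proportion in $(0,1)$ also has an ambiguity that does not depend on $m$.

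Our lower bounds only require validity in the two-group model at hand. They therefore apply to bounds that know this model, as well as to bounds that are valid for every fixed $\mathcal H_0$.

### 2.2 Post hoc bounds from reference families

A reference family $\mathfrak R=(R_k,\zeta_k)_{k\in\mathcal K}$ consists of regions $R_k\subseteq[m]$ and integers $\zeta_k\ge0$, all possibly data-dependent. A set $A$ is *compatible* if $|A\cap R_k|\le\zeta_k$ for all $k$. The interpolated bound is

$$V^*_{\mathfrak R}(S)=\max\{|A|:A\subseteq S,\ A\text{ compatible}\}.$$

It covers exactly when $\mathcal H_0$ is compatible.

Distinct non-empty regions form a *forest* if any two are disjoint or nested. A forest has at most $2m-1$ regions. Its depth $H$ is the largest number of regions containing one hypothesis. Missing singletons can be added with $\zeta_k=1$ without changing the bound, and then (Durand et al., 2020)

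$$V^*_{\mathfrak R}(S)=\min_Q\sum_{k\in Q}\zeta_k\wedge|S\cap R_k|, \tag{2}$$

where $(R_k)_{k\in Q}$ ranges over the partitions of $[m]$ into regions.

### 2.3 Bounds with a submodular structure

Consider a path $S_t=\{i_1,\dots,i_t\}$, $t\in[m]$. The *greedy rule* starts from $A=\varnothing$. At step $t$, it adds $i_t$ to $A$ if the result is compatible, and it reports $|A|$. For a forest, $i_t$ is refused exactly when it lies in a saturated region, which is the algorithm of Durand (2025).

A set function $r$ is *submodular* if $r(S\cup S')+r(S\cap S')\le r(S)+r(S')$ for all $S,S'$. A bound is submodular if this holds for every value of the data.

**Proposition 2.1 (Classical).** The greedy rule returns $(V^*_{\mathfrak R}(S_t))_t$ on every path if and only if $V^*_{\mathfrak R}$ is submodular.

Indeed, the rule produces an inclusion-maximal compatible subset of $S_t$, and every such subset of every set arises from some path. So the rule is always exact if and only if these subsets have equal sizes within each set. This says that the compatible sets form a matroid. By the rank axioms, it is equivalent to submodularity of $V^*_{\mathfrak R}$.

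## 3 New bound and new algorithm

### 3.1 Using a forest in both directions

Let $\mathcal F=(R_k)_{k\in\mathcal K}$ be a forest containing all singletons. Given capacities $c_k\ge0$, define

$$\operatorname{cut}(S)=\min\Big\{\sum_k c_k|a_k|\ :\ a\in\mathbb R^{\mathcal K},\ \mathbf 1_S=\sum_k a_k\mathbf 1_{R_k}\Big\}. \tag{3}$$

The coefficients may be negative, so regions can be subtracted. The *perimeter* $\operatorname{Per}_{\mathcal F}(S)$ is the value of (3) for the capacities $\sqrt{|R_k|}$. From now on, $\operatorname{cut}$ refers to the capacities

$$c_k=\Big\lceil\sqrt{2|R_k|\log(4m/\alpha)}\Big\rceil.$$

Let $b_i=2\cdot\mathbf 1\{p_i>1/2\}$, so that $b(R)$ is the estimator of $V(R)$ of Storey (2002).

**Definition 3.1 (Two-way forest bound).** $\widehat V_{\mathcal F}$ is the interpolated bound of the reference family made of *all* sets $R\subseteq[m]$, with $\zeta(R)=b(R)+\operatorname{cut}(R)$.

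Since $\operatorname{cut}(R_k)\le c_k$, it is never larger than the ordinary forest bound with $\zeta_k=b(R_k)+c_k$.

**Theorem 3.1 (Validity and accuracy).** Let $\mathcal F$ be deterministic. If the null $p$-values are independent and super-uniform, then $\widehat V_{\mathcal F}$ is valid. If they are independent and uniform, then with probability at least $1-\alpha$, for all $S$,

$$0\le\widehat V_{\mathcal F}(S)-V(S)\le b(S\setminus\mathcal H_0)+6\sqrt{\log(4m/\alpha)}\ \operatorname{Per}_{\mathcal F}(S).$$

The proof is in Section 7.1. The term $b(S\setminus\mathcal H_0)$ is the usual bias of Storey's estimator. It is zero in Example 2.1.

### 3.2 Fast algorithm for the curve

Although the family has $2^m$ regions, one counter per region of $\mathcal F$ decides compatibility. For $A\subseteq[m]$, define from the singletons upwards

$$\eta_{\{i\}}(A)=\mathbf 1_A(i)-b_i,\qquad \eta_k(A)=\sum_{k'\text{ child of }k}\max\big(\eta_{k'}(A),-c_{k'}\big). \tag{4}$$

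**Algorithm 1** (Curve of a two-way forest bound).

1. Set $V_0=0$ and $\eta_k=\eta_k(\varnothing)$ for all $k$.
2. For $t=1,\dots,m$:
   - Let $k_1,\dots,k_h$ index the regions containing $i_t$, from the smallest to the largest.
   - Let $j$ be the first index with $\eta_{k_j}<-c_{k_j}$, or $j=h$ if there is none.
   - If $\eta_{k_l}<c_{k_l}$ for all $l\le j$, add $1$ to $\eta_{k_1},\dots,\eta_{k_j}$ and set $V_t=V_{t-1}+1$. Otherwise set $V_t=V_{t-1}$.

**Theorem 3.2 (Fast curve computation).** The bound $\widehat V_{\mathcal F}$ is submodular. Algorithm 1 returns $V_t=\widehat V_{\mathcal F}(S_t)$ for all $t$, in $O(Hm)$ operations.

The proof, in Section 7.2, works for any non-negative integers $b_i$ and $c_k$.

Given an ordering of the hypotheses, its *dyadic forest* consists of the distinct non-empty sets of hypotheses with ranks in an interval $((a-1)2^j,a2^j]$. Its curves cost $O(m\log m)$.

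### 3.3 Illustration on a small example

Let $m=8$. Take the regions $[8]$, $\{7,8\}$ and the singletons, with illustrative capacities $2$ for $[8]$ and $1$ for the others. Suppose that only $p_7$ and $p_8$ exceed $1/2$, and follow the path $1,2,3,4,7$.

The counter of $[8]$ starts at $-1$ and reaches its capacity after three steps, so hypothesis $4$ is refused. Hypothesis $7$ is accepted because its update stops at the singleton, whose counter is $-2$. The curve is $1,2,3,3,4$. The ordinary forest bound gives $1,2,3,4,5$. The gain comes from writing $\{1,\dots,6\}$ as $[8]$ minus $\{7,8\}$.

## 4 Accuracy of greedy bounds

### 4.1 A lower bound for all submodular bounds

**Definition 4.1 (Fragmentation).** Let $T_1,\dots,T_J$ be non-empty subsets of $[m]$, with repetitions allowed. For $I\subseteq[J]$, partition $\bigcup_{j\in I}T_j$ into *cells*: two hypotheses share a cell if they belong to the same sets $T_j$, $j\in I$. Call this partition $\mathcal Q_I$. With $I$ uniform among the subsets of $[J]$, let

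$$\Phi(T_1,\dots,T_J)=\mathbb E_I\sum_{Q\in\mathcal Q_I}\sqrt{|Q|}.$$

**Theorem 4.1 (Lower bound).** Consider a two-group model with ambiguity $\delta$ and a submodular bound $\widehat V$. Fix $T_1,\dots,T_J$, and let $\Phi=\Phi(T_1,\dots,T_J)$ and $n=|\bigcup_jT_j|$. Then

$$\mathbb P\Big(\widehat V\text{ covers and }\sum_j\big(\widehat V(T_j)-V(T_j)\big)\le\frac{\delta\Phi}{24}\Big)\le\exp\Big(-\frac{\delta^2\Phi^2}{64n}\Big). \tag{5}$$

If $\widehat V$ is valid in the model, then

$$\sum_j\operatorname{err}(\widehat V,T_j)\ge\frac{\delta^2}{48}\,\Phi. \tag{6}$$

The proof is in Sections 7.3 and 7.4. In words, a submodular bound pays for the noise in every cell, even if the user only asks about the sets $T_j$.

### 4.2 Choosing the forest

Up to logarithms, fragmentation is the only obstacle.

**Theorem 4.2 (Forest design).** Let $\mathcal C$ be a collection of non-empty sets with tolerances $\varepsilon(T)>0$. Assume that

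$$\Phi(T_1,\dots,T_J)\le\sum_j\varepsilon(T_j)\quad\text{for all finite lists }T_1,\dots,T_J\in\mathcal C. \tag{7}$$

Then there is an ordering of $[m]$ whose dyadic forest satisfies

$$\operatorname{Per}_{\mathcal F}(T)\le C(\log m)^4\,\varepsilon(T)\quad\text{for all }T\in\mathcal C.$$

If $\mathcal C$ and rational tolerances are listed explicitly, it can be found in randomized polynomial time.

The proof is in Section 7.5. Applying this theorem to all sets gives our main result. Write

$$\Pi(\delta)=C\,\delta^{-2}(\log m)^4\sqrt{\log(m/\alpha)}.$$

**Theorem 4.3 (Two-way forests match every submodular bound).** Let $\widehat V$ be submodular and valid in a two-group model with ambiguity $\delta$. There is an ordering of $[m]$, depending on $\widehat V$ and on the model but not on the data, whose dyadic forest $\mathcal F$ has the following properties.

(i) Under any distribution with independent uniform null $p$-values, with probability at least $1-\alpha$, for all $S\subseteq[m]$,

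$$0\le\widehat V_{\mathcal F}(S)-V(S)\le b(S\setminus\mathcal H_0)+\Pi(\delta)\operatorname{err}(\widehat V,S).$$

(ii) Suppose that, in the model, null $p$-values are uniform and non-null ones are at most $1/2$. Then $\widehat V_{\mathcal F}$, computed at level $\alpha\wedge m^{-1}$, satisfies

$$\operatorname{err}(\widehat V_{\mathcal F},S)\le\Pi(\delta)\operatorname{err}(\widehat V,S)\quad\text{for all }S\subseteq[m].$$

*Proof.* By (6), the tolerances $\varepsilon(S)=48\,\delta^{-2}\operatorname{err}(\widehat V,S)$ satisfy (7) on all non-empty sets. Theorems 4.2 and 3.1 give (i). For (ii), apply (i) conditionally on $\theta$ at level $\alpha\wedge m^{-1}$. The failure event contributes at most $1$ to the error, and $\operatorname{err}(\widehat V,S)\ge\delta^2/96$ for $S\ne\varnothing$, by (6) with $J=1$. ∎

### 4.3 Data-driven selection sets

In Theorem 4.3 the competitor is evaluated on fixed sets. By conditioning, we can also compare on data-driven sets, provided that they only contain ambiguous hypotheses. The first part below uses the masked $p$-values $\tilde p_i=p_i\wedge(1-p_i)$ of Lei and Fithian (2018), and the set $N=\{i:p_i\le1/2\}$.

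**Corollary 4.1.** Let $\widehat V$ be submodular and valid in a two-group model, and fix $\delta'\in(0,1/2]$.

(i) Assume that $X_i=p_i$ and that null $p$-values are uniform. Let

$$M=\big\{i:2\,\mathbb E[\ell_i(1-\ell_i)\mathbf 1_N(i)\mid\tilde p]\ge\delta'\big\}.$$

There is a submodular bound $\widehat W$ that is valid whenever the null $p$-values are i.i.d. uniform and independent of the others. In the model, with probability at least $1-3\alpha$, it satisfies for all $R\subseteq M$

$$0\le(\widehat W-V)(R\cap N)\le\tfrac12b(R\setminus\mathcal H_0)+\Pi(\delta')\,\mathbb E\big[|(\widehat V-V)(R\cap N)|\ \big|\ \tilde p\big].$$

(ii) Let $M=\{i:2\ell_i(1-\ell_i)\ge\delta'\}$. There is a data-dependent forest for which $\widehat W(S)=\ell(S)+\operatorname{cut}(S)$ is submodular and valid in the model. With probability at least $1-3\alpha$, it satisfies for all $S\subseteq M$

$$0\le\widehat W(S)-V(S)\le\Pi(\delta')\,\mathbb E\big[|\widehat V(S)-V(S)|\ \big|\ X\big].$$

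The proof is in Section 7.6. In Example 2.1 with $\delta'=1/3$, part (i) has $M=[m]$. It then covers every set $\{i\in T:p_i\le s\}$ with $s\le1/2$. Part (ii) has no bias term, but its validity relies on the model.

## 5 Three test cases

We work in a two-group model with ambiguity $\delta$. The proofs are in Section 7.7.

As a point of comparison, use any fixed collection $\mathcal C$ as a reference family, with

$$\zeta(T)=\Big\lfloor b(T)+\sqrt{2|T|\log(2|\mathcal C|/\alpha)}\Big\rfloor.$$

By Hoeffding's inequality, in Example 2.1 and with probability at least $1-\alpha$, this bound covers and exceeds $V(T)$ by at most $2\sqrt{2|T|\log(2|\mathcal C|/\alpha)}$ on every $T\in\mathcal C$. Any larger error below is therefore due to the structure imposed on the bound.

### 5.1 Crossing regions

**Corollary 5.1.** Let $m=L^2$. Let $\mathcal C$ consist of sets of size $L$, any two of which share at most one hypothesis. Let $\widehat V$ be the minimum of $B$ submodular bounds. Outside an event of probability at most $B(2m)^{2L}\exp(-2^{-14}\delta^2m)$, if $\widehat V$ covers, then fewer than $2BL$ sets $T\in\mathcal C$ satisfy

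$$\widehat V(T)-V(T)\le\delta L/768.$$

For the $2L$ rows and columns of a large table, a submodular bound that covers thus overstates the FDP of some row or column by a constant. The same holds on average: here $\Phi\ge m/4$, so (6) gives an average error of at least $\delta^2L/384$.

The case $B>1$ includes hybrid bounds such as the one of Durand et al. (2020). For the $L(L+1)$ lines of an affine plane, a minimum of at most $\sqrt m/4$ submodular bounds is inaccurate in this sense on more than half of the lines.

### 5.2 Images

**Corollary 5.2.** Let the hypotheses be the points of the torus $(\mathbb Z/L\mathbb Z)^d$. Let $T\subseteq\{0,\dots,w-1\}^d$ be non-empty, with $3w\le L$. Every valid submodular bound satisfies

$$\frac1m\sum_u\operatorname{err}(\widehat V,T+u)\ge\gamma_d\,\delta^2\,\frac{|T|}{w},$$

where $\gamma_d>0$ depends only on $d$.

For cubes this is the surface order $w^{d-1}$. In dimension three it is $w^2$, against $w^{3/2}\sqrt{\log(m/\alpha)}$ for the comparison bound.

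The exponent is sharp for $d\ge3$ in Example 2.1. If $L$ is a power of two, a cube splits into dyadic cubes, $O((w/2^j)^{d-1})$ of them of side $2^j$. Its perimeter in the forest of dyadic cubes is then $O(w^{d-1})$, and Theorem 3.1 applies.

### 5.3 Ordinary forests are not enough

Let $m=n^3$, and split $[m]$ into $n^2$ blocks of size $n$. Obtain a random set $S$ from $[m]$ by deleting each block with probability $1/n$, independently of everything else. The forest made of $[m]$, the blocks and the singletons has

$$\mathbb E_S\operatorname{Per}_{\mathcal F}(S)\le\sqrt m+n\sqrt n=2\sqrt m.$$

In Example 2.1, its two-way bound at level $1/m$ therefore has average error $O(\sqrt{m\log m})$.

**Proposition 5.1.** For $m$ large enough, depending only on $\delta$, every valid bound $V^*_{\mathfrak R}$ from a forest-structured reference family, possibly data-dependent, satisfies

$$\mathbb E_S\operatorname{err}(V^*_{\mathfrak R},S)\ge\frac{\delta\,m^{2/3}}{C\sqrt{\log m}}.$$

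So Theorem 4.3 fails for ordinary forest bounds, however they are calibrated.

## 6 Conclusion

In independent two-group models with fixed ambiguity, condition (7) describes the errors that greedy bounds can attain, up to logarithmic factors and Storey's bias. Within these margins, no matroid does better than a dyadic forest used in both directions. Designing a greedy bound thus reduces to ordering the hypotheses.

The results have limits. They compare rates, and we have not optimized constants or powers of $\log m$. The factor $\delta^{-2}$ makes them weak in sparse models. The design is efficient only for an explicit list of target sets. The lower bounds concern submodular bounds and their minima, not every fast algorithm.

Two natural next steps are to find the best power of $\log m$ and to treat dependent $p$-values.

## 7 Proofs

### 7.1 Proof of Theorem 3.1

Let $\xi_i=(b_i-\mathbb Eb_i)\mathbf 1\{i\in\mathcal H_0\}$. Hoeffding's inequality gives

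$$\mathbb P(|\xi(R_k)|>c_k)\le2e^{-c_k^2/(2|R_k|)}\le\alpha/(2m).$$

So, with probability at least $1-\alpha$, $|\xi(R_k)|\le c_k$ for all $k$. By (3), we then have $|\xi(R)|\le\operatorname{cut}(R)$ for all $R$. Since $\mathbb Eb_i\ge1$ for nulls,

$$V(R)\le b(R\cap\mathcal H_0)-\xi(R)\le\zeta(R),$$

and $\mathcal H_0$ is compatible. For uniform nulls, $\mathbb Eb_i=1$, so on the same event

$$\widehat V_{\mathcal F}(S)\le\zeta(S)=V(S)+\xi(S)+b(S\setminus\mathcal H_0)+\operatorname{cut}(S).$$

We conclude with $\xi(S)\le\operatorname{cut}(S)$ and $c_k\le3\sqrt{|R_k|\log(4m/\alpha)}$. ∎

### 7.2 Proof of Theorem 3.2

Attach the roots of $\mathcal F$ to a new vertex $*$, and let $\operatorname{pa}(k)$ be the parent of $k$. In (3), substitute $a_k=y_k-y_{\operatorname{pa}(k)}$ with $y_*=0$. This gives

$$\operatorname{cut}(S)=\min\Big\{\sum_kc_k|y_k-y_{\operatorname{pa}(k)}|\ :\ y_*=0,\ y_{\{i\}}=\mathbf 1_S(i)\text{ for all }i\Big\}. \tag{8}$$

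Thresholding $y$ at a uniform level in $(0,1)$ does not increase the expected cost. So the minimum is attained with $y_k\in\{0,1\}$. Taking the pointwise maximum and minimum of optimal labelings for two sets shows that $\operatorname{cut}$, hence $\zeta$, is submodular.

Let $r(S)=\min_R(\zeta(R)+|S\setminus R|)$. It is integer-valued and non-decreasing, with $0\le r(S)\le|S|$. It is submodular because $|S\setminus R|$ is submodular in the pair $(S,R)$. So $r$ is a matroid rank function, as in Edmonds (1970). Moreover, $r(A)=|A|$ exactly when $A$ is compatible. Hence $r=\widehat V_{\mathcal F}$.

We now show that $A$ is compatible if and only if $\eta_k(A)\le c_k$ for all $k$. By (8), $A$ is compatible if and only if

$$\sum_iy_{\{i\}}\big(\mathbf 1_A(i)-b_i\big)-\sum_kc_k|y_k-y_{\operatorname{pa}(k)}|\le0$$

for all binary labelings with $y_*=0$. Let $M_k^\epsilon$ be the maximum of the part of this expression coming from the subtree of $k$, given $y_k=\epsilon$, without the edge above $k$. For singletons, $M^0_k=0$ and $M^1_k=\eta_k(A)$. For the other vertices,

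$$M_k^\epsilon=\sum_{k'\text{ child of }k}\max\big(M_{k'}^\epsilon,\ M_{k'}^{1-\epsilon}-c_{k'}\big).$$

In particular $M^0$ is non-negative and non-decreasing towards $*$. Compatibility means $M_*^0=0$.

If $\eta_k(A)\le c_k$ for all $k$, induction gives $M_k^0=0$ and $M_k^1=\eta_k(A)$, and then $M_*^0=0$. Otherwise, take a minimal region with $\eta_k(A)>c_k$. The same induction gives $M_k^1=\eta_k(A)$, so $M_*^0\ge\eta_k(A)-c_k>0$.

Finally, by (4), a unit increase of $\eta_k$ is passed to the parent exactly when $\eta_k\ge-c_k$ before the increase. So Algorithm 1 is the greedy rule, and Proposition 2.1 applies. Initialization costs $O(m)$ and each step costs $O(H)$. ∎

### 7.3 Two lemmas on submodular functions

The first lemma is the argument of Razborov (1992), written for symmetric functions.

**Lemma 7.1.** Let $\kappa$ be submodular, with $\kappa(\varnothing)=0$ and $\kappa(U^c)=\kappa(U)$ for all $U$. Every $W$ in the Boolean algebra generated by $T_1,\dots,T_J$ satisfies $\kappa(W)\le2\sum_j\kappa(T_j)$.

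*Proof.* Submodularity applied to $U$ and $U^c$ gives $\kappa\ge0$, so $\kappa$ is subadditive. Let $\mathcal B_j$ be the algebra generated by $T_1,\dots,T_j$, and let $\mu_j$ be the mean of $\kappa$ on $\mathcal B_j$. We have $\mu_0=0$.

Let $U,U'$ be independent and uniform in $\mathcal B_{j-1}$. Then $(U\cap T_j)\cup(U'\setminus T_j)$ is uniform in $\mathcal B_j$. The complement of $U'\setminus T_j$ has the law of $U\cup T_j$. Hence

$$\mu_j\le\mathbb E\big[\kappa(U\cap T_j)+\kappa(U\cup T_j)\big]\le\mu_{j-1}+\kappa(T_j).$$

Now let $U$ be uniform in $\mathcal B_J$. Then $U'=U\triangle W$ is also uniform, and

$$\kappa(W)\le\kappa(U\setminus U')+\kappa(U'\setminus U)=\kappa(U\cap U'^c)+\kappa(U\cup U'^c)\le\kappa(U)+\kappa(U').$$

Taking expectations gives $\kappa(W)\le2\mu_J$. ∎

For a submodular $r$ with $r(\varnothing)=0$, let $P(r)=\{u\in\mathbb R^m:u(S)\le r(S)\text{ for all }S\}$. The greedy theorem (Edmonds, 1970; Lovász, 1983) states that, for every vector $g$ of non-negative integers,

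$$\bar r(g):=\sum_{n\ge1}r(\{i:g_i\ge n\})=\max_{u\in P(r)}\langle u,g\rangle. \tag{9}$$

The next lemma says that two points of $P(r)$ that nearly saturate the same constraints nearly agree on the cells.

**Lemma 7.2.** For all $x,y\in P(r)$ and all $T_1,\dots,T_J$,

$$\mathbb E_I\sum_{Q\in\mathcal Q_I}|x(Q)-y(Q)|\le3\sum_j\sigma_j,\qquad\text{where }\sigma_j=2r(T_j)-x(T_j)-y(T_j).$$

*Proof.* For $I\subseteq[J]$, let

$$\lambda^I_j=1+\mathbf 1_I(j),\qquad g_I=\sum_j\lambda^I_j\mathbf 1_{T_j},\qquad\Delta_I=\sum_j\lambda^I_jr(T_j)-\bar r(g_I).$$

*Step 1: a symmetric function.* Let $F(U)=\bar r(g_I+\mathbf 1_U)-\bar r(g_I)$. The $n$-th level set of $g_I+\mathbf 1_U$ is $\{g_I\ge n\}\cup(U\cap\{g_I=n-1\})$. As a function of $U$, it preserves unions and intersections. So $F$ is submodular, with $F(\varnothing)=0$ and $F([m])=r([m])$. Therefore

$$\kappa_I(U)=F(U)+F(U^c)-r([m])$$

satisfies the assumptions of Lemma 7.1.

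If $U\subseteq\bigcup_jT_j$, then $g_I-\mathbf 1_U\ge0$ and $g_I+\mathbf 1_{U^c}=(g_I-\mathbf 1_U)+\mathbf 1_{[m]}$. Thus

$$\kappa_I(U)=\bar r(g_I+\mathbf 1_U)+\bar r(g_I-\mathbf 1_U)-2\bar r(g_I). \tag{10}$$

*Step 2: this function controls $x-y$.* Let $U$ be a union of cells of $\mathcal Q_I$. By (9) and (10),

$$\kappa_I(U)\ge\langle x,g_I+\mathbf 1_U\rangle+\langle y,g_I-\mathbf 1_U\rangle-2\bar r(g_I)=x(U)-y(U)-\sum_j\lambda_j^I\sigma_j+2\Delta_I.$$

The same holds with $x$ and $y$ exchanged. Lemma 7.1, applied to $(T_j)_{j\in I}$, now gives

$$|x(U)-y(U)|\le2\Big(\sum_{j\in I}\kappa_I(T_j)-\Delta_I\Big)+\sum_j\lambda_j^I\sigma_j. \tag{11}$$

*Step 3: the bracket has non-positive mean.* Let $u^I$ attain the maximum (9) for $g_I$. For $j\in I$ we have $g_I-\mathbf 1_{T_j}=g_{I\setminus j}$. By (9),

$$\bar r(g_I+\mathbf 1_{T_j})\le\bar r(g_I)+r(T_j),\qquad\bar r(g_I)\ge\bar r(g_{I\setminus j})+u^{I\setminus j}(T_j).$$

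So (10) gives $\kappa_I(T_j)\le r(T_j)-u^{I\setminus j}(T_j)$. The map $(I,j)\mapsto(I\setminus j,j)$ is a bijection from the pairs with $j\in I$ to those with $j\notin I$. Hence

$$\mathbb E_I\sum_{j\in I}\kappa_I(T_j)\le\mathbb E_I\sum_{j\notin I}\big(r(T_j)-u^I(T_j)\big)\le\mathbb E_I\sum_j\lambda^I_j\big(r(T_j)-u^I(T_j)\big)=\mathbb E_I\Delta_I.$$

The second inequality holds because every term is non-negative.

To conclude, apply (11) to the union of the cells with $x(Q)>y(Q)$ and to the union of the other cells. Add the two inequalities and take expectations, using $\mathbb E_I\lambda_j^I=3/2$. ∎

### 7.4 Proof of Theorem 4.1

Let $\theta'$ be an independent copy of $\theta$ given $X$, and let $z=\theta-\theta'$ and $D=\{i:z_i\neq0\}$. The $z_i$ are independent, and $\mathbb P(i\in D)\ge\delta$. Given $(X,D)$, the $z_i$ with $i\in D$ are independent fair signs. Khintchine's inequality gives

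$$\mathbb E\big[|z(Q)|\ \big|\ X,D\big]\ge\tfrac12\sqrt{|D\cap Q|}. \tag{12}$$

Since $\sqrt{|D\cap Q|}\ge|D\cap Q|/\sqrt{|Q|}$, every fixed non-empty $Q$ satisfies

$$\mathbb E|z(Q)|\ge\tfrac\delta2\sqrt{|Q|},\qquad\operatorname{err}(\widehat V,Q)\ge\tfrac12\mathbb E|z(Q)|\ge\tfrac\delta4\sqrt{|Q|}. \tag{13}$$

Let $Z=\mathbb E_I\sum_{Q\in\mathcal Q_I}|z(Q)|$. By (13), $\mathbb EZ\ge\delta\Phi/2$. The variable $Z$ depends on $n$ coordinates of $z$, and each can change it by at most $2$. By McDiarmid's inequality,

$$\mathbb P(Z\le\delta\Phi/4)\le\exp\big(-\delta^2\Phi^2/(32n)\big).$$

Let $\mathcal E$ be the event in (5), and $\mathcal E'$ the same event for $\theta'$. On $\mathcal E\cap\mathcal E'$, both $\theta$ and $\theta'$ belong to $P(\widehat V)$, and Lemma 7.2 gives $Z\le\delta\Phi/4$. Moreover,

$$\mathbb P(\mathcal E\cap\mathcal E')=\mathbb E\big[\mathbb P(\mathcal E\mid X)^2\big]\ge\mathbb P(\mathcal E)^2.$$

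This proves (5).

Suppose now that $\widehat V$ is valid. If the right side of (5) is at most $1/4$, the sum in (5) exceeds $\delta\Phi/24$ with probability at least $1/4$. The total error is then at least $\delta\Phi/96\ge\delta^2\Phi/48$. Otherwise $\delta\Phi<10\sqrt n$, and (13) bounds the total error from below by $\delta\sqrt n/4\ge\delta^2\Phi/40$. This proves (6). ∎

### 7.5 Proof of Theorem 4.2

We build a graph on $[m]\cup\{*\}$, replace it by a tree, and read an ordering from the tree. The extra vertex $*$ belongs to none of the sets $S,T\subseteq[m]$ below.

*Step 1: a convex family of graphs.* For $i\in[m]$ and $1\le h\le\lceil\log_2m\rceil+1$, let $\pi_{i,h}$ be a probability vector on $[m]\cup\{*\}$ with $\pi_{i,h}(v)\le2^{-h}$ for $v\in[m]$. Such families $\pi$ form a polytope. Define

$$G_\pi(S)=4\sum_{i,h}2^{-h/2}\sum_v\pi_{i,h}(v)\,|\mathbf 1_S(i)-\mathbf 1_S(v)|.$$

This is the cut function of a weighted undirected graph. For $S\ne\varnothing$, choose $h$ with $2|S|\le2^h<4|S|$. Each $\pi_{i,h}$ puts mass at least $1/2$ outside $S$, so

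$$G_\pi(S)\ge2|S|\,2^{-h/2}\ge\sqrt{|S|}. \tag{14}$$

*Step 2: one of these graphs has small cuts on $\mathcal C$.* We claim that some $\pi$ satisfies

$$G_\pi(T)\le C(\log m)^2\varepsilon(T)\quad\text{for all }T\in\mathcal C. \tag{15}$$

Fix weights $\omega_T\ge0$ with $\sum_T\omega_T\varepsilon(T)=1$. By the minimax theorem, it suffices to find $\pi$ with $\sum_T\omega_TG_\pi(T)\le C(\log m)^2$. Define

$$d(i,v)=\sum_T\omega_T|\mathbf 1_T(i)-\mathbf 1_T(v)|,\qquad B(i,\rho)=\{v\in[m]:d(i,v)<\rho\},$$

$$\Psi(\rho)=\sum_{i\,:\,d(i,*)\ge\rho}|B(i,\rho)|^{-1/2}\qquad(\rho>0).$$

Fix $\rho$ and let $\tau=\log(2m)/\rho$. Form a random list in which each $T$ appears an independent Poisson$(2\tau\omega_T)$ number of times. After the random choice of $I$ in Definition 4.1, the retained multiplicities are independent Poisson$(\tau\omega_T)$. So the probability that no retained set separates $i$ from $v$ is $e^{-\tau d(i,v)}$. It is at most $1/(2m)$ if $d(i,v)\ge\rho$.

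Take $i$ with $d(i,*)\ge\rho$. By a union bound, with probability at least $1/2$, $i$ lies in a retained set and its cell is contained in $B(i,\rho)$. Writing $\sqrt{|Q|}=\sum_{i\in Q}|Q|^{-1/2}$ and using (7), we get

$$\Psi(\rho)/2\le\mathbb E\,\Phi\le2\tau.$$

Thus $\Psi(\rho)\le a/\rho$, with $a=4\log(2m)$. We also have $\Psi\le m$. Since $\Psi(\rho)$ is either $0$ or at least $m^{-1/2}$, it vanishes for $\rho>a\sqrt m$. Splitting the integral at $a/m$,

$$\int_0^\infty\Psi(\rho)\,d\rho\le a\big(1+\tfrac32\log m\big). \tag{16}$$

Let $\rho_{i,h}$ be the minimum of two numbers: $d(i,*)$, and the $2^h$-th smallest of the $d(i,v)$, $v\in[m]$. The second number is $+\infty$ if $2^h>m$. If the first attains the minimum, let $\pi_{i,h}$ be the point mass at $*$. Otherwise let it be uniform on $2^h$ points of $[m]$ nearest to $i$.

If $\rho_{i,h}\ge\rho$, then $d(i,*)\ge\rho$ and $|B(i,\rho)|<2^h$. Also, $\sum_{h:2^h>s}2^{-h/2}\le4s^{-1/2}$ for $s\ge1$. Therefore

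$$\sum_T\omega_TG_\pi(T)\le4\sum_{i,h}2^{-h/2}\rho_{i,h}=4\int_0^\infty\sum_{i,h}2^{-h/2}\mathbf 1\{\rho_{i,h}\ge\rho\}\,d\rho\le16\int_0^\infty\Psi(\rho)\,d\rho.$$

With (16), this proves (15).

*Step 3: from the graph to a tree.* Round the weight of each pair of vertices up to a positive multiple of $m^{-2}$. The weights are now within a polynomial ratio of each other, and each cut has grown by at most $1$. By (14), the new cut function $G$ satisfies $\sqrt{|S|}\le G(S)\le2G_\pi(S)$.

We use the theorem of Räcke and Shah (2014), in the formulation recalled by Agassy et al. (2026). For a weighted undirected graph on $n$ vertices with cut function $G$, one can compute in polynomial time a weighted tree, containing these vertices, such that for every set $S$ of them

$$G(S)\le\operatorname{mincut}(S)\le q\,G(S),\qquad q=O(\log^{3/2}n\,\log\log n).$$

Here $\operatorname{mincut}(S)$ is the least weight of a cut of the tree separating $S$ from the other vertices of the graph. We only need $q\le C(\log m)^2$.

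Root the tree at $*$. For an edge $e$, let $D_e\subseteq[m]$ be the set of hypotheses below $e$. This edge alone separates $D_e$ from the rest, so its weight is at least $G(D_e)\ge\sqrt{|D_e|}$.

For $T\in\mathcal C$, take an optimal cut of the tree, with edge set $\partial$. Telescoping the indicator of the side of $T$ along each path from $*$ gives

$$\mathbf 1_T=\sum_{e\in\partial}\pm\mathbf 1_{D_e},\qquad\text{with}\qquad\sum_{e\in\partial}\sqrt{|D_e|}\le q\,G(T).$$

*Step 4: from the tree to an ordering.* Order $[m]$ by a depth-first traversal, so that every $D_e$ is an interval. An interval of length $s$ is a disjoint union of dyadic intervals, with at most two of each length $2^j\le s$. The sum of the square roots of their lengths is at most $7\sqrt s$. Substituting these decompositions in the last display,

$$\operatorname{Per}_{\mathcal F}(T)\le7q\,G(T)\le C(\log m)^4\varepsilon(T).$$

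Finally, finding $\pi$ in (15) is a linear program of polynomial size, and Steps 3 and 4 take polynomial time. ∎

### 7.6 Proof of Corollary 4.1

*(i)* Condition on $\tilde p$. By Markov's inequality, with probability at least $1-2\alpha$, the conditional probability that $\widehat V$ covers is at least $1/2$. Suppose this is the case.

The pairs $(\theta_i\mathbf 1_N(i),p_i)$, $i\in M$, then form a two-group model with ambiguity at least $\delta'$. The other $p$-values are independent side information, which can be appended to any one observation. In this model, $R\mapsto\widehat V(R\cap N)$ is submodular and valid at level $1/2$. By (6) and Theorem 4.2, there is a forest on $M$ such that, for all $R\subseteq M$,

$$\operatorname{Per}_{\mathcal F}(R)\le C\delta'^{-2}(\log m)^4\ \mathbb E\big[|(\widehat V-V)(R\cap N)|\ \big|\ \tilde p\big]. \tag{17}$$

For $|M|\le1$ this follows directly from (13). Choose the first such forest in a fixed enumeration, and add the singletons outside $M$. If the conditional coverage is below $1/2$, use only singletons.

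Let $r$ be the bound of Definition 3.1 for this forest, with $b/2$ in place of $b$. Put

$$\widehat W(S)=r(S\cap N)+|S\setminus N|,$$

which is submodular. Let $\xi_i=(b_i-1)\mathbf 1\{i\in\mathcal H_0\}$. Given $\tilde p$ and $\mathcal H_0$, the forest is fixed and the null $\xi_i$ are independent fair signs. As in Section 7.1, with probability at least $1-\alpha$ we have $|\xi(R)|\le\operatorname{cut}(R)$ for all $R$. Moreover,

$$V(R\cap N)=\tfrac12b(R\cap\mathcal H_0)-\xi(R).$$

On this event $\mathcal H_0\cap N$ is compatible, so $\widehat W$ covers. We also have

$$\widehat W(R\cap N)\le\tfrac12b(R)+\operatorname{cut}(R)\le V(R\cap N)+\tfrac12b(R\setminus\mathcal H_0)+2\operatorname{cut}(R).$$

Combining this with (17) proves (i).

*(ii)* Condition on $X$ instead. Then $(\theta_i)_{i\in M}$ is a two-group model without data, with ambiguity at least $\delta'$. The same argument gives, with probability at least $1-2\alpha$, a forest satisfying the analogue of (17). Given $X$, the $\theta_i-\ell_i$ are independent and centered. By Hoeffding's inequality, with probability at least $1-\alpha$, $|V(S)-\ell(S)|\le\operatorname{cut}(S)$ for all $S$. On this event, $0\le\widehat W-V\le2\operatorname{cut}$. ∎

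### 7.7 Proofs of Section 5

**Proof of Corollary 5.1.** Take $2L$ distinct sets of $\mathcal C$, and let $\mu_i$ of them contain $i$. Then $\sum_i\mu_i=2m$ and $\sum_i\mu_i(\mu_i-1)\le4m$. Hence

$$\sum_i(\mu_i-1)_+\ge m,\qquad\sum_i(\mu_i-1)_+^2\le4m.$$

By the Cauchy–Schwarz inequality, at least $m/4$ hypotheses have $\mu_i\ge2$. Each of them is a cell by itself with probability at least $1/4$. So $\Phi\ge m/16$.

If a bound has excess at most $\delta L/768$ on each of these sets, its total excess is at most $\delta m/384\le\delta\Phi/24$. By (5), a given submodular bound does so while covering with probability at most $\exp(-2^{-14}\delta^2m)$.

Counting pairs of hypotheses gives $|\mathcal C|\le L(L+1)\le2m$. Take a union bound over the choices of $2L$ sets and over the $B$ bounds. If their minimum covers, they all cover. Outside the exceptional event, each then has a small excess on fewer than $2L$ sets. ∎

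**Proof of Corollary 5.2.** If $|T|\le w$, the claim follows from (13). Otherwise, list each translate $T+u$ independently with probability $q=w/|T|$. In Definition 4.1, each translate is then retained with probability $q/2$. A point $i$ lies in a retained translate with probability at least $1-e^{-w/2}\ge1/3$. In that case its cell $Q(i)$ only contains points $i+v$ with $\|v\|_\infty<w$.

For such a $v\ne0$, let $n=\lceil w/\|v\|_\infty\rceil\le2w/\|v\|_\infty$. Since $L\ge3w$, the sets $T$ and $T+nv$ are disjoint. The triangle inequality for symmetric differences gives $2|T|\le n\,|T\triangle(T+v)|$. So the number of translates separating $i$ from $i+v$ is

$$|T\triangle(T+v)|\ge|T|\,\|v\|_\infty/w.$$

The probability that none of them is retained is at most $e^{-\|v\|_\infty/2}$.

Let $\mathcal E_i$ be the event that $i$ lies in a retained translate. We have shown that

$$\mathbb E\big[|Q(i)|\mathbf 1_{\mathcal E_i}\big]\le K_d:=\sum_{v\in\mathbb Z^d}e^{-\|v\|_\infty/2}.$$

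Jensen's inequality, conditionally on $\mathcal E_i$, gives $\mathbb E[|Q(i)|^{-1/2}\mathbf 1_{\mathcal E_i}]\ge(27K_d)^{-1/2}$. So $\mathbb E\,\Phi\ge m(27K_d)^{-1/2}$. Averaging (6) over the list gives

$$q\sum_u\operatorname{err}(\widehat V,T+u)\ge\frac{\delta^2m}{48\sqrt{27K_d}}.\qquad∎$$

**Proof of Proposition 5.1.** We may assume that the family contains all singletons, each with $\zeta_k\le1$. Take an optimal partition in (2). Replace each region with $|S\cap R_k|<\zeta_k$ by the singletons of $S\cap R_k$. This gives disjoint regions $(R_k)_{k\in Q}$, determined by $(X,S)$, that cover $S$ and satisfy $\sum_{k\in Q}\zeta_k\le V^*_{\mathfrak R}(S)$.

Let $\theta'$, $z$ and $D$ be as in Section 7.4. With probability at least $1/4$, the bound covers both $\theta$ and $\theta'$. In that case $2\zeta_k\ge\theta(R_k)+\theta'(R_k)+|z(R_k)|$ for all $k$, so

$$2V^*_{\mathfrak R}(S)-\theta(S)-\theta'(S)\ge Y:=\sum_{k\in Q}\Big(|z(R_k)|+|(D\cap R_k)\setminus S|\Big). \tag{18}$$

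Let $\nu_k=|D\cap R_k|$ and $\nu=16n^2\log m$. We treat large and small regions separately.

- Suppose $\nu_k\ge\nu$. Given $(X,D)$, the count $|(D\cap R_k)\setminus S|$ is a sum of independent variables in $[0,n]$, with mean $\nu_k/n$. By Chernoff's bound, it is below half its mean with probability at most $e^{-\nu_k/(8n^2)}\le m^{-2}$. So, with probability at least $1-2/m$, it is at least $\nu_k/(2\sqrt\nu)$ for all such regions of the forest.
- Suppose $\nu_k<\nu$. By (12), $\mathbb E[|z(R_k)|\mid X,D,S]\ge\nu_k/(2\sqrt\nu)$.

By Chebyshev's and Markov's inequalities, $|D|\ge3\delta m/4$ and $|S^c|\le\delta m/4$ with probability $1-o(1)$. Then $\sum_{k\in Q}\nu_k\ge|D\cap S|\ge\delta m/2$. Thus, with probability $1-o(1)$,

$$\mathbb E[Y\mid X,D,S]\ge\frac{\delta m}{4\sqrt\nu}=\frac{\delta\,m^{2/3}}{16\sqrt{\log m}}.$$

The regions are disjoint, so the conditional variance of $Y$ is at most $m$. By Chebyshev's inequality, $Y$ is at least half of this quantity with probability $1-o(1)$. All the $o(1)$ terms depend only on $m$ and $\delta$. Since $(X,\theta)$ and $(X,\theta')$ have the same law, (18) gives

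$$2\,\mathbb E_S\operatorname{err}(V^*_{\mathfrak R},S)\ge\Big(\frac14-o(1)\Big)\frac{\delta\,m^{2/3}}{32\sqrt{\log m}}.\qquad∎$$
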